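# Field-Independent Sketching for Sparse Vectors Needs Degree Three in Odd Characteristic

Claude

*Autonomous unpublished manuscript*

**Abstract.** An arithmetic sketching scheme (Boneh, Boyle, Corrigan-Gibbs, Gilboa, and Ishai, CRYPTO 2023) tests a secret-shared vector by compressing it linearly and passing the result to a private randomized circuit whose size is independent of the field. Known zero-knowledge schemes use a circuit of degree two for Hamming weight one, and of degree three for every larger weight. We prove that this gap is inherent in odd characteristic, even when zero knowledge is only statistical. Over finite fields of odd order $q$, our contributions are:

- A lower bound for vectors of length $n$ and weight exactly $w$, or at most $w$, where $2\le w<n$. Suppose that a degree-two scheme uses $k$ secret random field elements, that $q\ge 2^{4k+8}$, and that its completeness and zero-knowledge errors are at most $1/160$. Then its soundness error is at least $2^{-k-3}$.
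- A characterization for all languages of a fixed length defined by polynomial equations and inequations. Such a language has degree-two schemes with bounded secret randomness, and with error tending to zero over extension fields, exactly when it is a Zariski-open subset of an intersection of quadrics.
- An extension of Ishai and Kushilevitz's classification of Boolean functions with degree-two randomized encodings from perfect to statistical privacy. It applies to any fixed encoding whose error tends to zero over extension fields.

## 1 Introduction

Servers that hold secret shares of a client's vector often have to check that the vector is sparse, without learning anything else about it. For example:

- A client who writes to $w$ cells of a private database submits a vector of Hamming weight $w$.
- A voter who approves $w$ candidates submits a binary vector of weight $w$.
- A voter who distributes $w$ votes freely submits a non-negative vector of $L_1$ norm $w$.

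The arithmetic sketching schemes of Boneh et al. [5] perform all of these checks. The servers apply a public random linear map to their shares. They then securely evaluate a small *private predicate* on the resulting sketch and on secret random field elements. Finally, they run an arbitrary *public predicate* on its output.

The degree of the private predicate controls security. In the non-interactive evaluation considered in [5], a predicate of degree $d$ lets $s$ servers tolerate fewer than $s/d$ collusions. The basic schemes for weight one have degree two [5, 6], so an honest majority is enough. For weight $w\ge2$, the best schemes with error vanishing in the field size have degree three. Boneh et al. ask for the optimal tradeoffs among sketch size, degree, and soundness error. We show that, in odd characteristic, their degree cannot be improved at any constant sketch size.

**Why a lower bound is delicate.** A polynomial that separates weight $w$ from weight $w+1$ must have large degree. This says little about a private predicate, because secret randomness brings the degree down to three for every $w$. Moreover, zero knowledge is required only for inputs in the language. With privacy of this one-sided kind, *every* language over a fixed field has a degree-two scheme of some size (Section 6.2). A lower bound must therefore use the feature that distinguishes arithmetic sketching: the predicate does not grow with the field.

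### 1.1 Our contributions

All fields in this paper have odd characteristic. We call a family of schemes *field-independent* if its sketch size and its number $k$ of secret random field elements are bounded independently of the field and of the input length $n$. The universal families of [5] have this property. A family has *vanishing error* if, for each $n$, its completeness, soundness, and zero-knowledge errors tend to zero as the field grows.

**Degree three is optimal.** In Section 5, we rule out field-independent degree-two families with vanishing error for the first four languages in Table 1.

The bound is quantitative. Let $2\le w<n$, and consider a degree-two scheme for Hamming weight $w$ over $\mathbb F_q$ with completeness and zero-knowledge errors at most $1/160$. If its soundness error is $\epsilon$, then

$$k\ \ge\ \min\left\{\tfrac14\log_2 q-2,\ \log_2(1/\epsilon)-3\right\}.$$

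This holds for every sketch size, output length, and public predicate. In degree three, $k=2(w+1)^2$ suffices for error $O(w^2n/q)$ [5, Theorem 22].

**Table 1.** Degree of the private predicate in field-independent families with vanishing error, for $w\ge 2$ and odd characteristic.

| Language | Achievable degree | Is degree two possible? |
|---|---|---|
| Weight exactly $w$ | 3 [5, Thm. 22] | No (Thm. 12) |
| Weight at most $w$ | 3 [5, Cor. 23] | No (Thm. 12) |
| $L_1$ norm exactly, or at most, $w$ | 3 [5, Sec. 4.3] | No (Thm. 13) |
| Binary, weight exactly $w$ | 3 [5, Cor. 28] | No (Thm. 13) |
| Weight at least $w$ | 2 | Yes (Thm. 15) |

**A characterization of degree two.** In Section 6, we determine what degree two can do. Among conditions on the Hamming weight, field-independent families with vanishing error can test only subsets of $\{0,1\}$ and conditions of the form "weight at least $w$." More generally, consider a language of fixed length defined by polynomial equations and inequations. It has degree-two schemes with bounded $k$ and vanishing error over extension fields exactly when it is open in an intersection of quadrics. In that case, perfect zero knowledge is achievable too.

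**Statistical randomized encodings.** Ishai and Kushilevitz [10] showed that perfectly private degree-two encodings exist only for Boolean functions that are quadratic or that test an affine condition. They left statistical privacy open. In Section 7, we prove the same classification for statistical encodings given by one polynomial map whose error tends to zero over extension fields.

**Our approach.** For each input $a$, the outputs of the private predicate fill out an algebraic variety $Z_a$. The proof has three steps.

1. Zero knowledge forces valid inputs to have the *same* variety $Z$.
2. We describe $Z_a$ by its tangent hyperplanes. Finding such a hyperplane amounts to finding a critical point of a quadratic function of the randomness. That point moves affinely with $a$, so the critical value is quadratic in $a$. It follows that $Z$ contains the outputs along any curve that starts at a valid input and satisfies the quadratic equations of the valid inputs. For weight $w\ge2$, one such curve is a line of vectors of weight $w+1$.
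3. The public predicate could still separate points within $Z$, for instance by quadratic residuosity. A point count shows that this lowers the acceptance probability by a factor of at most about $2^{k+1}$.

### 1.2 Related work

The lower bounds in [5] concern sketch size and multiplicative size. We know of no earlier result that rules out degree two for a statistically zero-knowledge private predicate.

The closest result is that of Ishai and Kushilevitz [10]. Perfect privacy makes output distributions equal, so their Fourier coefficients, which are Gauss sums, can be compared exactly. A non-zero coefficient can be as small as $q^{-k/2}$, so a privacy error of $1/q$ already defeats this comparison.

Applebaum, Ishai, and Kushilevitz [3] studied one-sided privacy under the name *semi-private encoding*. Our degree-two constructions are simple variants of standard matrix encodings [10, 11]; the new part of each characterization is the lower bound. Applebaum, Brakerski, and Tsabary [2] reach degree two for multiparty encodings in which parties preprocess their inputs locally. Our bounds do not apply to that model. Applebaum, Avron, and Brzuska [1] proved other limits on field-oblivious cryptography.

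The use of dimension, Bézout's theorem, and Weil-type estimates to study polynomial sources follows Dvir, Gabizon, and Wigderson [8]. Lemma 5 adapts the classical proof of projective biduality (see [12]). Biduality can fail in positive characteristic, so we prove the case we need directly. The lemma also equates the Jacobian rank of a quadratic map with the dimension of its image, which de Bondt [7] proved for rank at most two.

**Notation.** We write $\mathbb F=\mathbb F_q$, with $q$ odd, and $K$ for its algebraic closure. Varieties are over $K$ and carry the Zariski topology. "Quadratic" means of total degree at most two. We write $\mathrm{SD}$ for statistical distance and $e_i$ for the $i$-th unit vector.

## 2 Arithmetic Sketching with a Private Decision

### 2.1 Formal definitions

We use the model of [5, Section 4.1], with slightly more freedom for the predicates.

**Definition 1 (Degree-two scheme).** A degree-two scheme for $\mathcal L\subseteq\mathbb F^n$, with sketch size $\ell$ and $k$ secret random elements, consists of:

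- a distribution over matrices $Q\in\mathbb F^{\ell\times n}$;
- a private predicate $\Phi\colon\mathbb F^\ell\times\mathbb F^k\to\mathbb F^m$, whose coordinates are quadratic in all $\ell+k$ variables; and
- a public predicate, which is an arbitrary randomized function $\mathbb F^m\to\{0,1\}$.

Both predicates may depend on $Q$. On input $x$, the scheme applies the public predicate to $\Phi(Qx,r)$ for a uniform $r\in\mathbb F^k$. It has:

- **completeness error** $\epsilon_c$ if it accepts each $x\in\mathcal L$ with probability at least $1-\epsilon_c$;
- **soundness error** $\epsilon_s$ if it accepts each $x\notin\mathcal L$ with probability at most $\epsilon_s$; and
- **zero-knowledge error** $\delta$ if a single distribution is $\delta$-close to $(Q,\Phi(Qx,r))$ for all $x\in\mathcal L$.

We state our bounds in terms of $k$. The next fact, proved in Appendix A, turns them into bounds on multiplication gates.

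**Fact 2.** *If the private predicate of a degree-two scheme has $M$ multiplication gates, then there is a degree-two scheme with the same sketch, the same errors, and $k\le 2M$.*

**Definition 3 (Quadratic closure).** For $Y\subseteq K^\ell$, let $\mathrm{cl}(Y)$ be the common zero set of all quadratic polynomials over $K$ that vanish on $Y$.

The set $\mathrm{cl}(Y)$ lies in the affine hull of $Y$. For a linear map $Q$, we have $Q\,\mathrm{cl}(Y)\subseteq\mathrm{cl}(QY)$.

### 2.2 Tools from algebraic geometry

Besides the Schwartz–Zippel lemma and basic facts about dimension and smoothness, we use two results. The degree of a closed set is the sum of the degrees of its irreducible components.

- **Bézout's inequality [9].** Closed sets $V,V'\subseteq K^N$ satisfy $\deg(V\cap V')\le\deg V\cdot\deg V'$. An irreducible closed set of degree $D$ is the common zero set of polynomials of degree at most $D$. As a standard consequence of the inequality, a closed set of dimension $j$ and degree $D$ has at most $Dq^j$ points over $\mathbb F$.
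- **Weil's bound for singular curves [4].** An absolutely irreducible projective curve over $\mathbb F$ of arithmetic genus $g$ has at least $q+1-2g\sqrt q$ points over $\mathbb F$.

A curve of degree $D$ has $2g\le(D-1)(D-2)$, and an affine one has at most $D$ points at infinity. So an absolutely irreducible affine curve over $\mathbb F$ of degree at most $D$ has at least $q-D^2\sqrt q$ points over $\mathbb F$. This is at least $q/2$ when $q\ge4D^4$.

## 3 Quadratic Maps via Critical Values

Fix a quadratic map $\Phi\colon K^\ell\times K^k\to K^m$. For $a\in K^\ell$, write $\Phi_a=\Phi(a,\cdot)$, and let $Z_a$ be the closure of its image. Let $J_a(r)$ be the $m\times k$ Jacobian matrix of $\Phi_a$. Let $\rho_a$ be its maximal rank, and let $U_a\subseteq K^k$ be the open set where this rank is attained. Define

$$N_a=\{(r,\xi)\in U_a\times K^m:\ \xi^{\mathsf T}J_a(r)=0\}.$$

This is a vector bundle over $U_a$, so it is smooth and irreducible of dimension $k+m-\rho_a$. Let $\Xi_a\subseteq K^m$ be the closure of its projection to the coordinate $\xi$. Both $Z_a$ and $\Xi_a$ are irreducible.

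The equation $\xi^{\mathsf T}J_a(r)=0$ says that $r$ is a critical point of the quadratic function $\langle\xi,\Phi_a\rangle$.

### 3.1 Critical values are quadratic in the input

**Lemma 4.** *Let $Y\subseteq K^\ell$ be finite and non-empty, with affine hull $A$. Suppose that $\Xi_a=\Xi$ for all $a\in Y$. Then there are a smooth dense open set $\Xi^\circ\subseteq\Xi$, an integer $j$, and a morphism $s\colon\Xi^\circ\times A\times K^j\to K^k$ with the following properties.*

1. *For all $\xi\in\Xi^\circ$ and $a\in A$, the critical points of $\langle\xi,\Phi_a\rangle$ are exactly the points $s(\xi,a,\tau)$ with $\tau\in K^j$.*
2. *The function $\langle\xi,\Phi_a\rangle$ takes the same value $c(\xi,a)$ at all of these points. The function $c$ is regular on $\Xi^\circ\times A$ and quadratic in $a$.*

*Proof.* Since $\Phi$ has total degree at most two, the gradient of $\langle\xi,\Phi_a\rangle$ has the form

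$$H(\xi)\,r+b(\xi,a).$$

Here $H$ and $b$ are linear in $\xi$, the vector $b$ is affine in $a$, and the matrix $H$ *does not depend on $a$*.

For each $a\in Y$, the projection of $N_a$ contains a dense open subset of $\Xi$. On that subset, $b(\xi,a)$ lies in the image of $H(\xi)$. Choose a largest minor of $H(\xi)$ that does not vanish identically on $\Xi$. Let $\Xi^\circ$ consist of the smooth points of $\Xi$ that lie in all of these open subsets and at which the minor is non-zero.

For $\xi\in\Xi^\circ$, taking affine combinations shows that $b(\xi,a)$ lies in the image of $H(\xi)$ for every $a\in A$. Cramer's rule then solves $H(\xi)r+b(\xi,a)=0$ for the coordinates of $r$ in the chosen minor, in terms of the remaining coordinates $\tau$. This defines $s$, which is affine in $(a,\tau)$, and proves part 1.

In odd characteristic, every quadratic function $g$ satisfies

$$g(r')-g(r)=\tfrac12\langle\nabla g(r)+\nabla g(r'),\,r'-r\rangle .$$

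So $g$ is constant on its critical points. Hence $c(\xi,a)=\langle\xi,\Phi(a,s(\xi,a,0))\rangle$, which is regular and is quadratic in $a$. □

Taking $Y=\{a\}$ defines the critical value as a rational function $c_a$ on $\Xi_a$, for every $a$. In the setting of the lemma, $c_a=c(\cdot,a)$ for each $a\in A$ with $\Xi_a=\Xi$.

### 3.2 Critical values determine the image

**Lemma 5.** *For every $a$, we have $\dim Z_a=\rho_a$. For all $a,a'$, we have $Z_a=Z_{a'}$ if and only if $(\Xi_a,c_a)=(\Xi_{a'},c_{a'})$.*

*Proof.* Apply Lemma 4 to $Y=\{a\}$. Write $\phi=\Phi_a$, and drop $a$ from the rest of the notation. Let $I$ be the closure of $\{(\xi,\phi(r)):(r,\xi)\in N\}$, which is irreducible. Define

$$E=\{(\xi,y)\in\Xi^\circ\times K^m:\ \langle\eta,y\rangle=dc_\xi(\eta)\text{ for all }\eta\in T_\xi\Xi\}.$$

This is an affine bundle over $\Xi^\circ$ with fibers of dimension $m-\dim\Xi$. So $E$ is irreducible of dimension $m$, and its closure $\overline E$ depends only on $(\Xi,c)$.

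We first show that $I\subseteq\overline E$. Take $(r,\xi)\in N$ with $\xi\in\Xi^\circ$; such pairs are dense in $N$. Write $r=s(\xi,\tau)$. Keep $\tau$ fixed, and differentiate the identity $c(\xi')=\langle\xi',\phi(s(\xi',\tau))\rangle$ at $\xi'=\xi$ in a direction $\eta\in T_\xi\Xi$. This gives

$$dc_\xi(\eta)=\langle\eta,\phi(r)\rangle+\xi^{\mathsf T}J(r)\,ds(\eta)=\langle\eta,\phi(r)\rangle .$$

Thus $(\xi,\phi(r))\in E$, as claimed.

Next, we compare dimensions. The projection $I\to Z$ is dominant. Its fiber over each point of the dense set $\phi(U)$ contains a linear space of dimension $m-\rho$. Therefore

$$m\ \ge\ \dim I\ \ge\ \dim Z+m-\rho .$$

Let $U'$ be the dense open set of $r\in U$ for which $\phi(r)$ is a smooth point of $Z$. For $r\in U'$, the image of $J(r)$ lies in $T_{\phi(r)}Z$, so $\rho\le\dim Z$. We conclude that $\dim Z=\rho$ and $I=\overline E$. Since $Z$ is the closure of a projection of $I$, the pair $(\Xi,c)$ determines $Z$.

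For the converse, we now know that the image of $J(r)$ equals $T_{\phi(r)}Z$ for $r\in U'$. So a dense subset of $I$ lies in

$$\{(\xi,y):\ y\text{ is a smooth point of }Z\text{ and }\xi\perp T_yZ\}.$$

This set is irreducible of dimension $m$, so its closure is $I$. Thus $Z$ determines $I$. In turn, $I$ determines $\Xi$ by projection, and it determines $c$ because $c(\xi)=\langle\xi,y\rangle$ on a dense subset of $I$. □

### 3.3 Moving the input

**Lemma 6.** *Let $Y$, $A$, and $\Xi$ be as in Lemma 4. Every $a_0\in Y$ has an open neighborhood in $A$ on which $\Xi_a=\Xi$.*

*Proof.* Let $N^\circ$ be the dense open subset of $N_{a_0}$ on which $\xi\in\Xi^\circ$. For $a\in A$, define $\sigma_a\colon N^\circ\to K^k$ by

$$\sigma_a(r,\xi)=r+s(\xi,a,0)-s(\xi,a_0,0).$$

Then $H(\xi)\sigma_a(r,\xi)+b(\xi,a)=0$. That is, $\sigma_a(r,\xi)$ is a critical point of $\langle\xi,\Phi_a\rangle$.

Fix a point $(r_0,\xi_0)\in N^\circ$, and consider two conditions on $a\in A$:

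- the differential of $\sigma_a$ at $(r_0,\xi_0)$ is surjective;
- the matrix $J_a(r_0)$ has rank at least $\rho_{a_0}$.

Both conditions are open. Both hold at $a_0$, where $\sigma_{a_0}$ is the bundle projection. Let $a$ satisfy them.

By the first condition, $\sigma_a$ is dominant, so $\sigma_a^{-1}(U_a)$ is dense and open in $N^\circ$. The map $(r,\xi)\mapsto(\sigma_a(r,\xi),\xi)$ sends this set injectively into $N_a$. By the second condition,

$$\dim N_a=k+m-\rho_a\le k+m-\rho_{a_0}=\dim N^\circ .$$

So the image is dense in the irreducible variety $N_a$. The map leaves $\xi$ unchanged, and therefore $\Xi_a=\Xi$. □

**Theorem 7.** *Let $Y\subseteq K^\ell$ be finite, and suppose that $Z_a=Z$ for all $a\in Y$. If $V\subseteq\mathrm{cl}(Y)$ is irreducible and meets $Y$, then $\Phi(V\times K^k)\subseteq Z$.*

*Proof.* Let $a_0\in V\cap Y$. By Lemma 5, all $a\in Y$ have the same pair $(\Xi_a,c_a)$, so Lemma 4 applies. For each $\xi\in\Xi^\circ$, the function $c(\xi,a)-c(\xi,a_0)$ is quadratic on $A$ and vanishes on $Y$. It therefore vanishes on $\mathrm{cl}(Y)$.

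By Lemma 6, we have $\Xi_a=\Xi_{a_0}$ on a dense open subset of $V$. On this subset, we also have $c_a=c_{a_0}$, so $Z_a=Z$ by Lemma 5. The closed set $\Phi^{-1}(Z)$ thus contains a dense subset of $V\times K^k$, and hence all of it. □

## 4 From Varieties to Soundness Error

Now suppose that $\Phi$ has coefficients in $\mathbb F$. For $a\in\mathbb F^\ell$, let $\mu_a$ be the distribution of $\Phi(a,r)$ for a uniform $r\in\mathbb F^k$. For $T\colon\mathbb F^m\to[0,1]$, let $\mu_a(T)$ be the expectation of $T$ under $\mu_a$.

**Lemma 8.** *If $Z_a\ne Z_{a'}$, then $\mathrm{SD}(\mu_a,\mu_{a'})\ge1-2^{k+1}/q$.*

*Proof.* A general affine subspace of codimension $\dim Z_a$ meets $Z_a$ in $\deg Z_a$ points, all in the image of $\Phi_a$. Its preimage is cut out by at most $k$ quadratic equations, and has a component above each of these points. By Bézout's inequality, $\deg Z_a\le2^k$.

By symmetry, assume that $Z_{a'}\not\subseteq Z_a$. Then some polynomial $G$ of degree at most $2^k$ vanishes on $Z_a$ but not on $Z_{a'}$. The event $G=0$ has probability one under $\mu_a$. The polynomial $G\circ\Phi_{a'}$ is non-zero of degree at most $2^{k+1}$, so the event has probability at most $2^{k+1}/q$ under $\mu_{a'}$. □

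**Definition 9 (Path).** A *path of degree $d$* from $a_0\in\mathbb F^\ell$ consists of:

- an absolutely irreducible curve $\Gamma\subseteq K^N$ of degree $d$, defined over $\mathbb F$;
- a smooth point $\gamma_0\in\Gamma(\mathbb F)$; and
- an affine map $\pi\colon K^N\to K^\ell$, defined over $\mathbb F$, with $\pi(\gamma_0)=a_0$.

A line $t\mapsto a_0+tu$ is a path of degree one. Section 5 uses only lines.

**Lemma 10.** *Let $(\Gamma,\gamma_0,\pi)$ be a path of degree $d$ from $a_0$ such that $\Phi(\pi(\Gamma)\times K^k)\subseteq Z_{a_0}$. If $q\ge2^{4k+2}d^4$, then every $T\colon\mathbb F^m\to[0,1]$ satisfies*

$$\frac1q\sum_{\gamma\in\Gamma(\mathbb F)}\mu_{\pi(\gamma)}(T)\ \ge\ 2^{-k-1}\left(\mu_{a_0}(T)-\frac kq\right).$$

*Proof.* Both sides are affine in $T$, so we may take $T$ to be the indicator of a set, which we also call $T$. Let $\rho=\rho_{a_0}$. Reorder the variables and outputs so that the leading $\rho\times\rho$ minor $\Delta(r)$ of $J_{a_0}(r)$ is a non-zero polynomial. Its degree is at most $k$.

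Call $r\in\mathbb F^k$ *good* if $\Delta(r)\ne0$ and $\Phi(a_0,r)\in T$. There are at least $(\mu_{a_0}(T)-k/q)\,q^k$ good points. Consider the map

$$\Psi\colon\Gamma\times K^k\to Z_{a_0}\times K^{k-\rho},\qquad \Psi(\gamma,r)=\big(\Phi(\pi(\gamma),r),\,r_{\rho+1},\dots,r_k\big).$$

Its source is irreducible of dimension $k+1$. Its target has dimension $k$, by Lemma 5. So every component of every non-empty fiber has dimension at least one.

Let $r$ be good, and put $P=(\gamma_0,r)$. We claim that the fiber through $P$ has at least $q/2$ points over $\mathbb F$. Let $B\subseteq\Gamma\times K^k$ be the set on which the first $\rho$ outputs of $\Phi$ and the last $k-\rho$ coordinates of $r$ take the same values as at $P$. The point $P$ is smooth on $\Gamma\times K^k$, and these $k$ equations have independent differentials there because $\Delta(r)\neq0$. So exactly one component $C$ of $B$ passes through $P$, and $C$ is a curve.

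The fiber through $P$ is a closed subset of $B$ of positive dimension at $P$, so it contains $C$. The Frobenius map preserves $B$ and fixes $P$, so it preserves $C$. Thus $C$ is absolutely irreducible and defined over $\mathbb F$. Its degree is at most $2^kd$ by Bézout's inequality. Weil's bound now proves the claim.

The good points that give the same fiber are isolated solutions of one system of $\rho$ quadratic equations in $r_1,\dots,r_\rho$. There are at most $2^k$ of them. Hence the good points give at least $2^{-k}(\mu_{a_0}(T)-k/q)\,q^k$ distinct fibers. These fibers are disjoint. Each has at least $q/2$ points over $\mathbb F$, and the output of $\Phi$ at all of these points lies in $T$. Dividing the resulting count by $q^{k+1}$ proves the lemma. □

We can now state our general lower bound.

**Theorem 11.** *Consider a degree-two scheme for $\mathcal L\subseteq\mathbb F^n$ with $k$ secret random elements. Let $x_0\in X\subseteq\mathcal L$. Let $(\Gamma,\gamma_0,\pi)$ be a path of degree $d$ from $x_0$ such that at most $\beta$ points of $\Gamma(\mathbb F)$ map into $\mathcal L$. Suppose that*

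$$\Pr_Q\big[\,Q\pi(\Gamma)\subseteq\mathrm{cl}(QX)\,\big]\ge\tfrac34. \tag{1}$$

*If $q\ge2^{4k+8}d^4$, $\epsilon_c\le1/8$, and $\delta\le1/(16|X|)$, then*

$$d\,\epsilon_s+\beta/q\ \ge\ 2^{-k}/6 .$$

*In particular, if $d=1$ and $\beta\le2$, then $\epsilon_s\ge2^{-k-3}$.*

Condition (1) holds automatically when $\pi(\Gamma)\subseteq\mathrm{cl}(X)$.

*Proof.* For $x\in X$, zero knowledge gives $\mathbb E_Q[\mathrm{SD}(\mu_{Qx},\mu_{Qx_0})]\le2\delta$. By Markov's inequality, this distance exceeds $1/2$ with probability at most $4\delta$.

Call $Q$ *typical* if it satisfies the inclusion in (1) and the distance is at most $1/2$ for every $x\in X$. Then $Q$ is typical with probability at least $3/4-4\delta|X|\ge1/2$.

Fix a typical $Q$. By Lemma 8, all $a\in QX$ have the same variety $Z_a$. By Theorem 7, the path $(\Gamma,\gamma_0,Q\pi)$ satisfies the hypothesis of Lemma 10. We apply that lemma with $T(y)$ equal to the probability that the public predicate accepts $y$.

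The probability that $Q$ is typical and $x_0$ is accepted is at least $1/2-\epsilon_c\ge3/8$. Averaging over $Q$, and using $k/q\le1/24$, gives

$$\frac1q\sum_{\gamma\in\Gamma(\mathbb F)}\Pr[\pi(\gamma)\text{ is accepted}]\ \ge\ 2^{-k-1}\left(\frac38-\frac kq\right)\ \ge\ \frac{2^{-k}}6 .$$

Since $|\Gamma(\mathbb F)|\le dq$, the left side is at most $d\epsilon_s+\beta/q$. The last assertion follows from $2/q\le2^{-k}/128$. □

## 5 Lower Bound on Decision Degree

### 5.1 Vectors with arbitrary payload

For $W\subseteq\{0,\dots,n\}$, let $\mathcal L_W\subseteq\mathbb F^n$ be the language of vectors whose Hamming weight lies in $W$. Call $W$ *easy* if $W\subseteq\{0,1\}$ or $W=\{w,\dots,n\}$ for some $w$. For $2\le w<n$, neither $\{w\}$ nor $\{0,\dots,w\}$ is easy.

**Theorem 12.** *Suppose that $W$ is not easy and that $q\ge2^{4k+8}$ is odd. Every degree-two scheme for $\mathcal L_W$ with $k$ secret random elements, $\epsilon_c\le1/8$, and $\delta\le1/160$ has $\epsilon_s\ge2^{-k-3}$.*

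*Proof.* By Theorem 11, it suffices to find $x_0\in X\subseteq\mathcal L_W$ with $|X|\le10$, and a line in $\mathrm{cl}(X)$ whose only point in $\mathcal L_W$ is $x_0$. There are two cases.

*Case 1: some $w$ with $2\le w<n$ has $w\in W$ and $w+1\notin W$.* Consider the affine space of vectors

$$(y_1,y_2,y_3,\underbrace{1,\dots,1}_{w-2},0,\dots,0).$$

Its $\mathbb F$-points with exactly one $y_i$ equal to zero lie in $\mathcal L_W$. Since $q-1\ge3$, a quadratic polynomial in $y_1,y_2,y_3$ that vanishes at all of these points vanishes on the three coordinate planes. It is then divisible by $y_1y_2y_3$, so it is zero.

The evaluations at these points therefore span the dual of the ten-dimensional space of quadratic polynomials. Choose a basis that includes the evaluation at the point $x_0$ given by $y=(1,1,0)$. Let $X$ be the corresponding ten points. Then $\mathrm{cl}(X)$ is the whole affine space. It contains the line $x_0+te_3$, whose points have weight $w+1$ for $t\ne0$.

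*Case 2: there is no such $w$.* Since $W\not\subseteq\{0,1\}$, we have $n\ge2$ and $n\in W$. Since $W$ is not of the form $\{w,\dots,n\}$, some $v\in\{0,1\}$ has $v\in W$ and $v+1\notin W$.

Let $x_0=ve_1$, and consider the plane $x_0+te_2+u\cdot(1,\dots,1)$. Its points with $u(u+1)(u+t)\ne0$ have weight $n$. No non-zero quadratic polynomial in $(t,u)$ vanishes at all such $\mathbb F$-points, since otherwise a non-zero polynomial of degree at most $5<q$ would vanish on $\mathbb F^2$. So six of these points have the whole plane as their quadratic closure. Let $X$ consist of these six points and $x_0$. The line $x_0+te_2$ lies in the plane, and its points have weight $v+1$ for $t\ne0$. □

### 5.2 Binary vectors and vectors of bounded $L_1$ norm

Binary vectors of weight $w$ satisfy many quadratic equations, such as $x_i^2=x_i$. A short sketch cannot retain all of them, and this is enough for condition (1).

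**Theorem 13.** *Let $w\ge2$. Suppose that $\mathcal L\subseteq\mathbb F^n$ contains every binary vector of weight $w$ and no vector of weight $w+1$. Consider a degree-two scheme for $\mathcal L$ with sketch size $\ell$ and $k$ secret random elements. If $n\ge w+8\ell+6$, $q\ge2^{4k+8}$ is odd, $\epsilon_c\le1/8$, and $\delta\le1/(256(\ell+1))$, then $\epsilon_s\ge2^{-k-3}$.*

*Proof.* Put $h=8(\ell+1)$, and let $Q_1,\dots,Q_h$ be the first $h$ columns of $Q$. Their affine hull is spanned by at most $\ell+1$ of them. A random pair of distinct indices avoids these with probability at least $3/4$. By averaging, some fixed pair of indices, say $1$ and $2$, satisfies

$$\Pr_Q\big[\,Q_1\text{ and }Q_2\text{ lie in the affine hull of }Q_3,\dots,Q_h\,\big]\ge\tfrac34. \tag{2}$$

Let $z$ be the indicator vector of the last $w-2$ coordinates, which are disjoint from the first $h$. Set

$$X=\{z+e_i+e_j:\ i\in\{1,2\},\ 3\le j\le h\},\qquad x_0=z+e_1+e_3 .$$

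Then $X\subseteq\mathcal L$ and $|X|\le16(\ell+1)$. The points of the line $x_0+t(e_2-e_1)$ have weight $w+1$ for $t\notin\{0,1\}$.

We check (1) for this line. Suppose that the event in (2) occurs. Let $g$ be a quadratic polynomial that vanishes on $QX$, and let $B$ be its Hessian bilinear form. Put $a=Qx_0$, $u=Q_2-Q_1$, and $v_j=Q_j-Q_3$. For $3\le j\le h$,

$$B(u,v_j)=g(a+u+v_j)-g(a+u)-g(a+v_j)+g(a)=0 .$$

The vector $u$ lies in the span of the $v_j$, so $B(u,u)=0$. Hence $g(a+tu)$ is affine in $t$. It vanishes at $t=0$ and $t=1$, so it vanishes identically. This proves (1), and Theorem 11 applies with $\beta=2$. □

In a field-independent family, $\ell$ and $k$ are bounded. Fixing a large enough $n$ and letting $q$ grow gives the negative entries of Table 1.

*Remark (The dependence on $\ell$ is necessary).* Here is a degree-two scheme for binary vectors of weight $w$. Hash the coordinates into $h$ buckets. Test each bucket with the two-query scheme for binary vectors of weight at most one [5, Theorem 13], and check that $\sum_ix_i=w$. Suppose that the characteristic exceeds $h$ and $w$. Then the scheme has $\ell=2h+1$, $k=0$, and $\epsilon_s=O(1/q)$. Its completeness and zero-knowledge errors are at most the collision probability, which is $O(w^2/\ell)$. So for constant $w$, the threshold on $\delta$ in Theorem 13 is optimal up to a constant factor.

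## 6 Languages With Degree-Two Schemes

### 6.1 The easy weight conditions

**Construction 14 (Sketching for weight at least $w$).** Let $w\ge1$.

- Sample public uniform matrices $U\in\mathbb F^{w\times n}$ and $V\in\mathbb F^{n\times w}$. The sketch of $x$ is $M=U\,\mathrm{diag}(x)\,V$.
- The private predicate outputs $MR$, for a secret uniform $R\in\mathbb F^{w\times w}$.
- The public predicate accepts if this matrix is invertible.

**Theorem 15.** *For $W=\{w,\dots,n\}$ with $w\geq 1$, the language $\mathcal L_W$ has a degree-two scheme with $\ell=k=w^2$ and errors $O(w/q)$. For $W\subseteq\{0,1\}$, it has a degree-two scheme of constant size with errors $O(1/q)$.*

*Proof.* Use Construction 14. If $x$ has weight less than $w$, then $M$ is singular and the scheme rejects. Otherwise, $\det M$ is a non-zero polynomial of degree $2w$ in $(U,V)$, so $M$ is invertible except with probability $2w/q$. When $M$ is invertible, $MR$ is uniform, and it is invertible except with probability $w/q$. The simulator outputs the sketching matrix and an independent uniform $w\times w$ matrix.

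For $W=\{0\}$ or $W=\{0,1\}$, take $w=1$ or $w=2$ respectively, output $\det M$, and accept if it is zero. For $W=\{1\}$, run the schemes for $\{0,1\}$ and $\{1,\dots,n\}$ together. The empty language is trivial. □

### 6.2 General algebraic languages

Let $\mathcal L\subseteq K^n$ be *constructible* over $\mathbb F$, that is, defined by a finite Boolean combination of polynomial equations over $\mathbb F$. Write $\mathcal L_e=\mathcal L\cap\mathbb F_{q^e}^n$.

**Theorem 16 (Characterization of degree two).** *Let $q$ be odd, and let $\mathcal L$ be constructible over $\mathbb F_q$. The following are equivalent.*

1. *The set $\mathcal L$ is open in $\mathrm{cl}(\mathcal L)$.*
2. *A single degree-two scheme over $\mathbb F$ tests $\mathcal L_e$ for every $e$, with $\delta=\epsilon_s=0$ and $\epsilon_c\le1/(q^e-1)$.*
3. *For some $k$, every $\mathcal L_e$ has a degree-two scheme over $\mathbb F_{q^e}$ with $k$ secret random elements, and all three errors tend to zero as $e\to\infty$.*

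Condition 1 says exactly that $\mathcal L$ is open in some intersection of quadrics.

*Proof.* *1 implies 2.* The set $\mathrm{cl}(\mathcal L)$ and its closed subset $B=\mathrm{cl}(\mathcal L)\setminus\mathcal L$ are stable under Frobenius. So we can choose quadratic equations $h_i$ for the first and equations $g_j$ for the second, all over $\mathbb F$.

Introduce an unknown $v_u$ for each monomial $u$ of degree at most $\max_j\deg g_j$. Let $g_{j,u}$ be the coefficient of $u$ in $g_j$, and consider the linear system

$$v_{u}=x_i\,v_{u'}\quad\text{whenever }u=x_iu',\qquad\qquad\sum_ug_{j,u}\,v_u=0\quad\text{for all }j .$$

The first group of equations forces $v_u=u(x)\,v_1$. The second then reads $g_j(x)\,v_1=0$. So the system has a non-zero solution exactly when $x\in B$. Write it as $v^{\mathsf T}M(x)=0$. The entries of $M(x)$ are affine in $x$, and $M(x)$ has full row rank exactly when $x\notin B$.

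Take $Q$ to be the identity. The private predicate outputs all $h_i(x)$ and the square matrix $M(x)R$, for a secret uniform $R$. The public predicate accepts if all $h_i(x)$ vanish and the matrix is invertible. An input outside $\mathcal L$ is always rejected. For an input in $\mathcal L$, the output consists of zeros and a uniform matrix. That matrix is singular with probability at most $\sum_{i\ge1}q^{-ei}=1/(q^e-1)$.

*2 implies 3.* This is immediate.

*3 implies 1.* Suppose that the constructible set $B=\mathrm{cl}(\mathcal L)\setminus\mathcal L$ is not closed. Then some $x_0\in\mathcal L$ lies on an irreducible component $V$ of its closure, and $B$ contains a dense open subset of $V$. Any two points of an irreducible variety lie on an irreducible curve in it [14, §6]. Joining $x_0$ to a point of this open subset gives a curve in $\mathrm{cl}(\mathcal L)$ through $x_0$ with only finitely many points in $\mathcal L$.

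Let $\Gamma$ be the normalization of this curve. Embed $\Gamma$ in an affine space so that the normalization map $\pi$ is a coordinate projection, and choose $\gamma_0$ above $x_0$. Quadratic polynomials form a finite-dimensional space, so there is also a finite set $X$ with $x_0\in X\subseteq\mathcal L$ and $\mathrm{cl}(X)=\mathrm{cl}(\mathcal L)$.

The curve, the map, and all of these points are defined over some $\mathbb F_{q^{e_0}}$. For large multiples $e$ of $e_0$, Theorem 11 applies over $\mathbb F_{q^e}$, with $d$, $\beta$, and $|X|$ independent of $e$. It gives $d\epsilon_s+\beta/q^e\ge2^{-k}/6$, which contradicts $\epsilon_s\to0$. □

*Remark (The field must be large relative to $k$).* Over a fixed field, every language is the complement in $\mathbb F^n$ of the zero set of a polynomial. The construction above, with no equations $h_i$, therefore gives every language a degree-two scheme whose size depends on $q$ and $n$. So Theorem 12 would be false without some hypothesis relating $q$ to $k$.

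## 7 From Sketching to Randomized Encodings

Let $\Phi\colon\mathbb F^n\times\mathbb F^k\to\mathbb F^m$ be a polynomial map, and let $\mu_x^{(e)}$ be the distribution of $\Phi(x,r)$ for a uniform $r\in\mathbb F_{q^e}^k$. We call $\Phi$ a *field-independent statistical encoding* of $f\colon\{0,1\}^n\to\{0,1\}$ if all $x,x'\in\{0,1\}^n$ satisfy

$$\lim_{e\to\infty}\mathrm{SD}\big(\mu_x^{(e)},\mu_{x'}^{(e)}\big)=|f(x)-f(x')| .$$

Privacy is now two-sided, but correctness is required only on Boolean inputs. So we cannot move along a path, and we use the following lemma in place of Lemma 10. Its proof is in Appendix B.

**Lemma 17.** *Suppose that $\Phi$ is quadratic and that $Z_x=Z_{x'}$ for some $x,x'\in\mathbb F^n$. Then $\mathrm{SD}(\mu_x^{(e)},\mu_{x'}^{(e)})$ does not tend to one.*

**Theorem 18.** *Let $q$ be odd. A function $f\colon\{0,1\}^n\to\{0,1\}$ has a quadratic field-independent statistical encoding over $\mathbb F_q$ if and only if one of the following holds.*

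1. *The function $f$ agrees on $\{0,1\}^n$ with a quadratic polynomial over $\mathbb F_q$.*
2. *Either $f$ or $1-f$ is the indicator of a system of affine equations $Gx=g$ over $\mathbb F_q$.*

*Proof.* In the first case, the polynomial itself is an encoding. In the second case, $\langle r,Gx-g\rangle$ is an encoding.

Conversely, let $\Phi$ be a quadratic encoding of $f$, which we may assume is not constant. By Lemma 8 over a large extension, $Z_x$ depends only on $f(x)$. Call the two varieties $Z^0$ and $Z^1$. They are distinct by Lemma 17. By Lemma 5, they correspond to distinct pairs $(\Xi^0,c^0)$ and $(\Xi^1,c^1)$.

Let $A_i\subseteq K^n$ be the affine hull of $f^{-1}(i)$, which is defined over $\mathbb F$. If some $A_i$ contains no point of $f^{-1}(1-i)$, then case 2 holds. Otherwise, the affine space $A_0\cap A_1$ contains points $x^0\in f^{-1}(0)$ and $x^1\in f^{-1}(1)$.

By Lemma 6, we have $\Xi_a=\Xi^i$ on an open neighborhood of $x^i$ in $A_i$. These two neighborhoods cut out non-empty open subsets of the irreducible set $A_0\cap A_1$, so they intersect. Hence $\Xi^0=\Xi^1$, and therefore $c^0\ne c^1$.

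Now apply Lemma 4 with $Y=\{0,1\}^n$, and choose $\xi\in\Xi^\circ$ with $c^0(\xi)\ne c^1(\xi)$. For all $x\in\{0,1\}^n$,

$$f(x)=\frac{c(\xi,x)-c^0(\xi)}{c^1(\xi)-c^0(\xi)} .$$

The right side is quadratic in $x$, with coefficients in $K$. Agreement with $f$ is a system of linear equations over $\mathbb F$ in these coefficients, so there is also a solution over $\mathbb F$. Thus case 1 holds. □

## 8 Open Questions

Our bound on the soundness error decays as $2^{-k}$. It excludes vanishing error at constant size, but it does not exclude degree-two schemes for weight $w$ whose size depends only on $w$ and a target error $\epsilon$. Do such schemes exist? For error $O(1/q)$, how far is $k=\Omega(\log q)$ from the truth?

Our proofs also leave out characteristic two. There, a quadratic function need not be constant on its critical points, and Lemma 5 already fails for $r\mapsto r^2$.

## A Deferred proof from Section 2

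*Proof of Fact 2.* Write $g_i$ for the homogeneous part of degree $i$ of a polynomial $g$. Then $(gh)_2=g_0h_2+g_1h_1+g_2h_0$. By induction over the circuit, the degree-two part of every wire lies in the span of $M$ products of linear forms, one for each multiplication gate.

Make an invertible linear change of variables $r=(r',r'')$ so that these $2M$ forms involve only $a$ and $r'$, where $r'$ has at most $2M$ coordinates. The outputs are quadratic, so $\Phi(a,r)=\Phi'(a,r')+\Lambda r''$ for a matrix $\Lambda$.

The new private predicate outputs $\Phi'(a,r')$ modulo the image of $\Lambda$. This is a function of the old output, so the zero-knowledge error does not increase. The new public predicate samples a uniform element of the coset and runs the old predicate on it. This preserves all acceptance probabilities. □

## B Deferred proof from Section 7

*Proof of Lemma 17.* Let $Z=Z_x=Z_{x'}$ and $\rho=\dim Z$. By Lemma 5, there are dense open sets $O,O'\subseteq K^k$ that $\Phi_x$ and $\Phi_{x'}$, respectively, map into the smooth locus of $Z$ with surjective differential. Both images contain dense open subsets of $Z$, so they meet. Hence

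$$V=\{(r,r')\in O\times O':\ \Phi_x(r)=\Phi_{x'}(r')\}$$

is non-empty and smooth of dimension $2k-\rho$. Every non-empty fiber of either projection $V\to K^k$ has dimension $k-\rho$.

Fix an irreducible component $V_0$ of $V$, defined over $\mathbb F_{q^{e_0}}$. Let $e$ be a large multiple of $e_0$, and put $q'=q^e$. By the Lang–Weil theorem [13], a fixed absolutely irreducible variety of dimension $j$ has $(1+o(1))(q')^j$ points over $\mathbb F_{q'}$. So $V_0$ has at least $\frac12(q')^{2k-\rho}$ such points.

Each fiber of either projection is an open subset of a set defined by $m$ quadratic equations. By Bézout's inequality, it has at most $2^m(q')^{k-\rho}$ points over $\mathbb F_{q'}$.

Choose $(r,r')$ uniformly from $V_0(\mathbb F_{q'})$. Each value of $r$, and each value of $r'$, has probability at most $2^{m+1}(q')^{-k}$. Let $\nu$ be the distribution of the common output $\Phi_x(r)=\Phi_{x'}(r')$. Then, pointwise,

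$$\nu\ \le\ 2^{m+1}\min\big\{\mu_x^{(e)},\,\mu_{x'}^{(e)}\big\}.$$

Summing over all outputs gives $\mathrm{SD}(\mu_x^{(e)},\mu_{x'}^{(e)})\le1-2^{-m-1}$ for infinitely many $e$. □
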